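\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathcal E}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\OO}{\mathcal O}
\newcommand{\PP}{\mathcal P}
\newcommand{\Tr}{\mathcal T}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}

\title{An equivalence theorem for fixed-rank step-and-truncate\\ approximation of hyperbolic systems}
\author{Claude}
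\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Yu recently obtained mesh-robust error bounds for step-and-truncate (SAT) methods from energies that SVD truncation cannot increase. We ask whether such structure is necessary. The setting is a symmetrizable quasilinear hyperbolic system on a torus of dimension at least two, with source terms allowed, discretized by a linearly implicit Fourier scheme and truncated in the Tucker format with bases shared by all components. We prove that fixed-rank SAT converges for every smooth solution of exactly the working rank if and only if the coefficient matrices are symmetric in the inner product of the SVD. In the symmetric case the error bound is mesh robust and needs no CFL condition. In every other case convergence fails for some smooth solution of rank three, at any fixed Courant number. The same failure occurs for every smooth consistent explicit difference scheme, and dynamical low-rank approximation has the same instability. For componentwise truncation of the two-dimensional linearized Euler equations with a mean flow along an axis, we obtain blow-up even for ranks growing almost linearly with the number of modes. We then remove the obstruction. After an isometric embedding of a relatively compact region of states, every symmetrizable system is symmetric, and rank $\tau^{-\delta}$, for any $\delta>0$, gives first-order accuracy in the time step $\tau$ for smooth solutions. For the Euler equations of an ideal gas, we show that no linear transformation of the conservative or primitive variables avoids the instability, and we give an explicit quadratic symmetric formulation that does, with no additional unknowns.
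\end{abstract}

\section{Introduction}\label{sec:intro}
A function of $d$ variables on a grid with $n$ points per direction can be stored in $O(dnr+r^d)$ numbers if its Tucker ranks are at most $r$. There are two standard ways to keep the solution of an evolution equation in such a form. Dynamical low-rank (DLR) approximation replaces the vector field by its tangential part \cite{KL07,KL10}. Step-and-truncate (SAT) methods alternate an ordinary time step with a truncated singular value decomposition \cite{KV19,RDV22}. Both are well established for kinetic equations \cite{Review}, and tensor solvers are now also used for compressible flow \cite{Danis}.

Both approaches insert an orthogonal projection into the dynamics. A projection does not increase the Frobenius norm, so a scheme that is stable step by step in this norm stays bounded after truncation \cite{RV20,UZ26}. Error bounds are harder to obtain. Those in \cite{KL07,KLW16,KV19}, and the recent bounds with rank control in \cite{DSZ26}, involve the Lipschitz constant of the discrete vector field, which is unbounded under mesh refinement. A general theory without this dependence is listed as an open problem in \cite[Section~8]{Review}.

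Hu and Yu \cite{HY26} found a mechanism that gives mesh-robust bounds. They observed that SVD truncation does not increase a \emph{one-sided energy}, that is, a sum of terms $\|CZ\|^2$ and $\|ZD\|^2$. If the equation propagates such an energy, the numerical solution stays regular. They carried this out for semilinear parabolic equations and for the Vlasov--Poisson system, and noted that mixed terms $\|CZD\|$ lack the contraction property.

The energy method for hyperbolic systems \cite{Kato,Majda} uses a different kind of energy. It weights derivatives with a symmetrizer that depends on the solution, and the result is not one-sided. For the differential equation the weight is harmless, because it defines an equivalent norm. One may therefore hope that the restriction to one-sided energies belongs only to the proof. We show that it reflects a real instability, determine exactly when the instability occurs, and show how to remove it. All our results concern smooth periodic solutions in dimension $d\ge2$.

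\begin{enumerate}
\item \textbf{An equivalence theorem.} Consider a linearly implicit Fourier scheme with Tucker truncation to rank $r$, and solutions that have exactly this rank, with sources allowed. The low-rank ansatz then commits no approximation error, so convergence is purely a question of stability, as in \cite{LR56}. The method converges for all such solutions if and only if the coefficient matrices are symmetric (Theorem~\ref{thm:main}). Being symmetrizable is not enough, even for constant coefficients.
\item \textbf{The instability is not tied to one scheme.} Without symmetry, convergence also fails for every smooth consistent explicit difference scheme, however dissipative. With Fourier cutoff $K$ and no source, initial errors of size $O(e^{-\sqrt K})$ lead to errors of order one by time $O(K^{-1/2})$ (Theorem~\ref{thm:unstable}). DLR approximation is unstable in the same way near a forced steady state (Proposition~\ref{prop:dlr}). For componentwise truncation of a class of linear systems, blow-up occurs for ranks as large as $o(K/\log K)$ (Theorem~\ref{thm:largerank}).
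\item \textbf{A general remedy.} An isometric embedding of a relatively compact region of states makes any symmetrizable system symmetric. Ordinary fixed-rank SAT in the new unknowns has a mesh-robust a priori error bound, with no assumption on singular values or on the normal part of the vector field (Theorem~\ref{thm:nash}).
\item \textbf{The Euler equations.} For an ideal gas, the conservative and primitive variables are unstable in every constant inner product. Replacing the density and the internal energy by one complex unknown gives a symmetric system with quadratic nonlinearity (Theorem~\ref{thm:euler}).
\end{enumerate}

The closest earlier work concerns projection onto a fixed subspace. Galerkin reduced models of compressible flow are stabilized by an energy inner product \cite{RCM04,BKST09}, and stochastic Galerkin projection can destroy hyperbolicity \cite{DPL13}. The difference between symmetric and symmetrizable systems also matters for Fourier truncation \cite{DM25}. The algebraic fact behind our instability is familiar from those settings: a compression of a nonsymmetric matrix can have nonreal eigenvalues. Here, however, the subspaces are chosen anew by the SVD at every step, and the exact solution is represented without error. The instability of the projector-splitting integrator found in \cite{KEC23} has a different cause, namely its backward substep. Symmetrizers are treated as Riemannian metrics for model reduction in \cite{JL23}. The sufficiency half of our theorem builds on the energy argument of \cite{HY26}.

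Section~\ref{sec:setting} defines the schemes and states the equivalence theorem. Sections~\ref{sec:symmetric} and~\ref{sec:necessity} prove its two directions, and Section~\ref{sec:largerank} treats growing ranks. Section~\ref{sec:nash} gives the general remedy, Section~\ref{sec:euler} treats the Euler equations, and Section~\ref{sec:conclusion} concludes.

\section{SAT for hyperbolic systems and the symmetrizer difficulty}\label{sec:setting}
We first fix the class of equations, the low-rank formats, and the time-stepping schemes.

\subsection{Hyperbolic systems and low-rank formats}
Let $d\ge2$ and $\T=\R/(2\pi\mathbb Z)$, and let $\OO\subset\R^N$ be open. We consider
\begin{equation}\label{eq:pde}
 \partial_tu+\sum_{j=1}^dA_j(u)\partial_ju=f(t,x,u),\qquad x\in\T^d,
\end{equation}
with real $C^\infty$ matrices $A_j$ on $\OO$ and a $C^\infty$ source $f$. We always assume that the system is \emph{symmetrizable}: there is a smooth symmetric positive definite matrix $S(w)$ such that every $S(w)A_j(w)$ is symmetric. The system is \emph{symmetric} if every $A_j(w)$ is symmetric. A \emph{smooth solution} is a solution in $C^\infty([0,T]\times\T^d;\OO)$.

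The norm $\|\cdot\|$ is that of $L^2(\T^d;\R^N)$ for the normalized measure. A function $Z$ in this space is the kernel of a Hilbert--Schmidt operator
\[
 Z_{(j)}:L^2(\T^{d-1};\R^N)\to L^2(\T),
\]
its $j$th unfolding, which separates $x_j$ from the other variables and the component index. Let $\M_r$ be the set of $Z$ whose $d$ unfoldings all have rank $r$. Thus all components use the same $r$ basis functions in each variable.

Let $\Tr_r^{(j)}$ retain the $r$ leading singular terms of the $j$th unfolding, with ties broken arbitrarily. The sequentially truncated higher-order SVD \cite{VVM12} is
\[
 \Tr_r=\Tr_r^{(d)}\circ\cdots\circ\Tr_r^{(1)}.
\]
Each factor acts by an orthogonal projection in one variable and does not raise the other ranks. Hence all unfoldings of $\Tr_rZ$ have rank at most $r$.

For $d=2$ we also use \emph{componentwise truncation} $\mathcal C_r$. It takes a separate SVD of each of the $N$ components and retains the $r$ largest singular terms among all of them.

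\subsection{The schemes}
Let $V_K$ be the space of $\R^N$-valued trigonometric polynomials of degree at most $K$ in each variable, and let $\PP_K$ be the orthogonal projection onto it. Both truncations map $V_K$ into itself. We identify $V_K$ isometrically with the functions on the uniform grid of width $h=2\pi/(2K+1)$. Put $t_n=n\tau$ and
\[
 \A(Y)Z=\PP_K\sum_jA_j(Y)\partial_jZ .
\]
Our basic scheme is linearly implicit Euler followed by truncation:
\begin{equation}\label{eq:scheme}
 \widehat Y^{n+1}+\tau\A(Y^n)\widehat Y^{n+1}=Y^n+\tau\PP_Kf(t_{n+1},\cdot,Y^n),
 \qquad Y^{n+1}=\Tr_r\widehat Y^{n+1}.
\end{equation}
Unless stated otherwise, $Y^0$ is the truncation of $\PP_Ku(0)$.

The instability theorem also covers explicit difference schemes with a fixed Courant number $\nu=\tau/h$. For these, the stage is defined at the grid points by
\begin{equation}\label{eq:fd}
 \widehat Y^{n+1}(x)=\mathcal G\bigl((Y^n(x+hs))_{s\in\Sigma}\bigr)+\tau f(t_{n+1},x,Y^n(x)).
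\end{equation}
Here $\Sigma\subset\mathbb Z^d$ is finite, and $\mathcal G$ is smooth near constant states and consistent:
\begin{equation}\label{eq:consistent}
 \mathcal G(w,\dots,w)=w,\qquad
 \sum_{s\in\Sigma}s_j\,\partial_s\mathcal G(w,\dots,w)=-\nu A_j(w),
\end{equation}
where $\partial_s$ is the Jacobian with respect to the argument indexed by $s$. The Lax--Friedrichs and Lax--Wendroff schemes are examples.

\subsection{The equivalence theorem}
If the $A_j$ are constant, then $S$ can be taken constant and $(I+\tau\A)^{-1}$ is a contraction for $\ip{Z}{SZ}$. The untruncated scheme \eqref{eq:scheme} then converges for every smooth solution, whether or not $S=I$. Likewise, untruncated difference schemes converge to smooth solutions of nonlinear systems when their linearizations are stable \cite{Strang}. With truncation the situation changes.

\begin{theorem}[Equivalence theorem]\label{thm:main}
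For a symmetrizable system \eqref{eq:pde} and any fixed $\nu>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] The system is symmetric.
\item[(ii)] For every $r$, every source, every smooth solution with $u(t)\in\M_r$ on $[0,T]$, and every $m$, there is $C$ such that the iterates \eqref{eq:scheme} exist and satisfy
\[
 \max_{t_n\le T}\|Y^n-u(t_n)\|\le C(\tau+K^{-m})
\]
for all sufficiently small $\tau$ and large $K$, with no relation between $\tau$ and $K$.
\item[(iii)] For $r=3$, every source, and every smooth solution with $u(t)\in\M_3$ on $[0,T]$, the iterates \eqref{eq:scheme} with $\tau=\nu h$ exist for large $K$, and $\max_{t_n\le T}\|Y^n-u(t_n)\|\to0$ as $K\to\infty$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:symmetric}(b) below shows that (i) implies (ii). Clearly (ii) implies (iii), and Theorem~\ref{thm:unstable}(b) shows that (iii) implies (i).

\section{Symmetric systems: energy localization and robust error bounds}\label{sec:symmetric}
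Fix an integer $m>d/2+1$ and define the one-sided energy
\[
 \|Z\|_\E^2=\|Z\|^2+\sum_{j=1}^d\|\partial_j^mZ\|^2 .
\]
This norm is equivalent to the $H^m$ norm, and $\PP_K$ is orthogonal for its inner product $\ip{\cdot}{\cdot}_\E$. Sobolev embedding and interpolation give $\vartheta\in(0,1)$ with
\begin{equation}\label{eq:interp}
 \|Z\|_\infty+\|\nabla Z\|_\infty\le C\|Z\|^\vartheta\|Z\|_\E^{1-\vartheta}.
\end{equation}

\subsection{Two properties of truncation}
The first inequality of the next lemma is \cite[Lemma~4.1]{HY26}, applied to the unfoldings.

\begin{lemma}[Energy contraction and tails]\label{lem:energy}
We have $\|\Tr_rZ\|_\E\le\|Z\|_\E$ and $\|Z-\Tr_rZ\|\le Cr^{-m}\|Z\|_\E$, where $C$ depends only on $d,m,N$. For $d=2$ the same holds for $\mathcal C_r$.
\end{lemma}
\begin{proof}
Write $Z_{(j)}=\sum_l\sigma_l\,a_l\otimes b_l$ as an SVD. By orthonormality,
\[
 \|\partial_j^mZ\|^2=\sum_l\sigma_l^2\|\partial_j^ma_l\|^2,\qquad
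 \|\partial_i^mZ\|^2=\sum_l\sigma_l^2\|\partial_i^mb_l\|^2\quad(i\ne j).
\]
Thus $\Tr_r^{(j)}$ does not increase the energy. The frequencies $|k_j|<r/2$ span a space of dimension at most $r$. Optimality of the SVD therefore gives $\|Z-\Tr_r^{(j)}Z\|\le(r/2)^{-m}\|Z\|_\E$. Apply these facts $d$ times. For $\mathcal C_r$, use the same identities in each component and compare with retaining $\lfloor r/N\rfloor$ terms per component. The tail bound is trivial if $r<N$.
\end{proof}

\begin{lemma}[Distance to a low-rank state]\label{lem:distance}
Suppose $X_{(j)}$ has finite rank and its nonzero singular values are at least $\sigma$. Then $Y=\Tr_r^{(j)}Z$ satisfies
\[
 \bigl(1-2\sigma^{-1}\|Z-Y\|\bigr)\|Y-X\|^2\le\|Z-X\|^2 .
\]
\end{lemma}
\begin{proof}
Identify functions with their $j$th unfoldings and put $D=Z-Y$. Since $\ip DY=0$,
\[
 \|Y-X\|^2=\|Z-X\|^2-\|D\|^2+2\ip DX .
\]
Let $P'$ and $Q'$ project onto the spans of the discarded left and right singular vectors. Then $D=P'DQ'$, $P'Y=0$, and $YQ'=0$. With the pseudoinverse $X^+$,
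\[
 P'XQ'=P'(X-Y)X^+(X-Y)Q'.
\]
Hence $|\ip DX|=|\ip D{P'XQ'}|\le\sigma^{-1}\|D\|\,\|X-Y\|^2$.
\end{proof}

\subsection{Mesh-robust error on the whole interval of smoothness}
\begin{theorem}[Robust error bounds]\label{thm:symmetric}
Let \eqref{eq:pde} be symmetric, let $u$ be a smooth solution on $[0,T]$, and let $m>d/2+1$ be an integer. Consider \eqref{eq:scheme} in either of the following cases.
\begin{enumerate}
\item[(a)] The rank $r$ is arbitrary, the truncation is $\Tr_r$ or (for $d=2$) $\mathcal C_r$, and $\eta=\tau+K^{-m}+\tau^{-1}r^{-m}$.
\item[(b)] We have $u(t)\in\M_r$ on $[0,T]$, the truncation is $\Tr_r$, and $\eta=\tau+K^{-m}$.
\end{enumerate}
There are $\eta_0,C,Q>0$ and a compact set $\mathcal K\subset\OO$, depending only on the system, $u$, and $m$, with the following property. If $\eta\le\eta_0$, then the iterates exist for $t_n\le T$, take values in $\mathcal K$, and satisfy
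\[
 \|Y^n\|_\E\le Q,\qquad\|Y^n-u(t_n)\|\le C\eta .
\]
\end{theorem}
\begin{proof}
Choose $0<\varrho\le1$ such that the closed $\varrho$-neighborhood $\mathcal K$ of the range of $u$ lies in $\OO$. Put $\Lambda=2+\max_t\|\nabla u(t)\|_\infty$.

\emph{Estimates for one stage.}
We use the Moser inequalities \cite[Proposition~2.1]{Majda}
\[
 \|\partial_i^m(ag)-a\,\partial_i^mg\|\le C\bigl(\|\nabla a\|_\infty\|g\|_{H^{m-1}}+\|g\|_\infty\|\nabla^ma\|\bigr),
 \qquad\|\nabla^m\phi(Y)\|\le C_\phi\|Y\|_{H^m},
\]
where $\phi$ is smooth and $Y$ has values in a fixed compact set. Let $Y,Z\in V_K$, with $Y$ taking values in $\mathcal K$. Since the $A_j$ are symmetric, integration by parts and these inequalities give
\begin{align}
 |\ip Z{\A(Y)Z}|&\le C\|\nabla Y\|_\infty\|Z\|^2,\label{eq:l2}\\
 |\ip Z{\A(Y)Z}_\E|&\le C\bigl(\|\nabla Y\|_\infty\|Z\|_\E+\|\nabla Z\|_\infty\|Y\|_\E\bigr)\|Z\|_\E.\notag
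\end{align}
Also $\|f(t,\cdot,Y)\|_\E\le C(1+\|Y\|_\E)$. If $Z$ is the stage computed from $Y$, pairing its equation with $Z$ in the energy inner product yields
\begin{equation}\label{eq:tame}
 \|Z\|_\E\le\|Y\|_\E+C_1\tau\bigl(\|\nabla Y\|_\infty\|Z\|_\E+\|\nabla Z\|_\infty\|Y\|_\E+1+\|Y\|_\E\bigr).
\end{equation}

\emph{The induction.}
Set $X^n=\PP_Ku(t_n)$, $e_n=\|Y^n-X^n\|$, $a=4C_1\Lambda$, and $Q=e^{aT}(1+\|u(0)\|_\E)$. We prove
\begin{equation}\label{eq:induction}
 1+\|Y^n\|_\E\le e^{at_n}(1+\|u(0)\|_\E),\qquad e_n\le b(1+t_n)e^{bt_n}\eta .
\end{equation}
The constant $b$ is chosen after $Q$, and $\eta_0$ is chosen last. For $n=0$, use Lemma~\ref{lem:energy}, and note that $Y^0=X^0$ in case (b).

Assume \eqref{eq:induction} at step $n$ and write $Y=Y^n$. For small $\eta_0$, \eqref{eq:interp} applied to $Y-u(t_n)$ shows that $Y$ takes values in $\mathcal K$ and that $\|\nabla Y\|_\infty\le\Lambda-1$. By \eqref{eq:l2}, the stage equation has a unique solution $Z$. Using $\|\nabla Z\|_\infty\le C\|Z\|_\E$ in \eqref{eq:tame} gives $\|Z\|_\E\le2Q$ for small $\tau$. The stage equation then implies
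\begin{equation}\label{eq:increment}
 \|Z-Y\|\le C_Q\tau,
\end{equation}
and \eqref{eq:interp} improves the gradient bound to $\|\nabla Z\|_\infty\le\Lambda$. A second use of \eqref{eq:tame} gives
\[
 1+\|Z\|_\E\le\frac{1+2C_1\Lambda\tau}{1-C_1\Lambda\tau}(1+\|Y\|_\E)\le e^{a\tau}(1+\|Y\|_\E).
\]
Lemma~\ref{lem:energy} now proves the first half of \eqref{eq:induction} at step $n+1$.

\emph{The error.}
For large $K$ the states $X^n$ take values in $\mathcal K$ and have bounded gradients. Since $u$ is smooth, they satisfy the stage equation up to a defect $d^{n+1}$ with $\|d^{n+1}\|\le C\tau(\tau+K^{-m})$. The difference $E=Z-X^{n+1}$ solves
\[
 E+\tau\A(Y)E=Y-X^n-\tau\bigl(\A(Y)-\A(X^n)\bigr)X^{n+1}+\tau\PP_K\bigl(f(Y)-f(X^n)\bigr)-d^{n+1},
\]
with $f$ evaluated at time $t_{n+1}$. By \eqref{eq:l2},
\[
 \|E\|\le e^{C\tau}e_n+C\tau(\tau+K^{-m}).
\]
In case (a), Lemma~\ref{lem:energy} gives $e_{n+1}\le\|E\|+CQr^{-m}$.

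In case (b), compactness of $[0,T]$ gives $\sigma>0$ such that, for large $K$, every unfolding of $X^{n+1}$ has exactly $r$ nonzero singular values, all at least $\sigma$. Each of the $d$ truncations discards at most $\|Z-Y\|$. Indeed, applying the preceding projections to $Y$ in place of $Z$ produces a competitor of rank at most $r$ within this distance. Lemma~\ref{lem:distance} and \eqref{eq:increment} therefore give
\[
 e_{n+1}\le(1-2C_Q\tau/\sigma)^{-d/2}\|E\| .
\]
In both cases $e_{n+1}\le e^{b\tau}e_n+b\tau\eta$ for a suitable $b$. This closes the induction. Finally, $\|X^n-u(t_n)\|\le CK^{-m}$.
\end{proof}

Part (a) makes no low-rank assumption on $u$. For any $\delta>0$, taking $m\ge2/\delta$ shows that $r,K\ge\tau^{-\delta}$ suffice for an error $O(\tau)$.

\section{Necessity of symmetry: truncation destabilizes consistent schemes}\label{sec:necessity}
Near a low-rank state, truncation forces a short wave in the variable $x_1$ to keep a direction $z\in\C^N$ dictated by that state. The wave then travels with the speed $z^*A_1z$. If $A_1$ is not symmetric, this speed can be nonreal, and the wave grows at a rate proportional to its frequency. We make this rigorous for the nonlinear scheme by finding an invariant set whose dimension does not depend on the mesh.

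\begin{theorem}[Instability without symmetry]\label{thm:unstable}
Let \eqref{eq:pde} be symmetrizable but not symmetric. Fix an odd $r\ge3$ and $\nu>0$, put $\tau=\nu h$, compute the stage by \eqref{eq:scheme} or \eqref{eq:fd}, and truncate with $\Tr_r$. There are a trigonometric polynomial $u_*\in\M_r$ with values in $\OO$ and constants $c_0,C>0$ with the following properties.
\begin{enumerate}
\item[(a)] Let $f=0$, and let $u$ be the local smooth solution with $u(0)=u_*$. For infinitely many $K$ there is $Y^0\in V_K\cap\M_r$ with $\|Y^0-u_*\|\le2e^{-\sqrt K}$ such that $\|Y^n-u(t_n)\|\ge c_0/2$ at some $t_n\le CK^{-1/2}$.
\item[(b)] For every $T>0$ there are a smooth source $f(t,x)$ and a smooth solution, both independent of $K$, with $u(0)=u_*$ and $u(t)\in\M_r$ on $[0,T]$, such that the following holds. For infinitely many $K$, the iterates started from $Y^0=u_*$ satisfy $\|Y^n-u(t_n)\|\ge c_0$ at some $t_n\le T$.
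\end{enumerate}
\end{theorem}

\subsection{The base state and the linearized step}
After relabeling the variables, $A_1(\bar u)$ is nonsymmetric for some $\bar u\in\OO$. This is an open condition, so we may take $\bar u\ne0$. Some vector $z=(e_a\pm\ii e_b)/\sqrt2$, formed from two coordinate vectors, then satisfies
\begin{equation}\label{eq:z}
 \im z^*A_1(\bar u)z>0 .
\end{equation}
Write $r=2q+1$. Put $z_0=\bar u/|\bar u|$, and $z_\ell=z$, $z_{-\ell}=\bar z$ for $1\le\ell\le q$. For a small $\eps>0$, define the real plane wave
\begin{equation}\label{eq:base}
 u_*(x)=\bar u+\eps\sum_{0<|\ell|\le q}z_\ell e^{\ii\ell\theta},\qquad\theta=x_1+\dots+x_d .
\end{equation}
Since $d\ge2$, this is a complex SVD of each unfolding. The singular functions of the $j$th unfolding are $e^{\ii\ell x_j}$ and $z_\ell e^{\ii\ell(\theta-x_j)}$, $|\ell|\le q$. Thus $u_*\in\M_r$, and its singular subspaces do not depend on $\eps$.

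In this section the sources do not depend on $u$. Write the stage as $\widehat Y^{n+1}=\Psi(Y^n,g)$, where $g\in V_K$ is the projection or the interpolant of $\tau f(t_{n+1})$. The amplification matrix at $\bar u$ is
\[
 G(\xi)=\Bigl(I+\ii\nu\sum_j\xi_jA_j(\bar u)\Bigr)^{-1}\ \text{for \eqref{eq:scheme}},\qquad
 G(\xi)=\sum_se^{\ii s\cdot\xi}\,\partial_s\mathcal G(\bar u,\dots,\bar u)\ \text{for \eqref{eq:fd}}.
\]
The inverse exists because the system is symmetrizable. In both cases
\begin{equation}\label{eq:symbol}
 G(\xi)=I-\ii\nu\sum_j\xi_jA_j(\bar u)+O(|\xi|^2).
\end{equation}
Let $G_h$ be the Fourier multiplier on $V_K$ with symbol $G(hk)$. Put $H_h=G_h$ for \eqref{eq:scheme} and $H_h=I$ for \eqref{eq:fd}.

\begin{lemma}[Linearized step]\label{lem:step}
Let $\eta$ be sufficiently small, independently of $K$. Suppose $\|Y-\bar u\|_\infty$, $\|\widetilde Y-\bar u\|_\infty$, $\|g\|$, and $\|\widetilde g\|$ are at most $\eta$. Then both stages are defined, and with $W=\widetilde Y-Y$ and $w=\widetilde g-g$,
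\[
 \|\Psi(\widetilde Y,\widetilde g)-\Psi(Y,g)-G_hW-H_hw\|\le C\eta\,(\|W\|_\infty+\|w\|).
\]
For small $\eps$ we also have $\|\Psi(u_*,0)-u_*\|\le Ch$. The constant $C$ does not depend on $K$ or $\eps$.
\end{lemma}
\begin{proof}
For \eqref{eq:fd}, both claims follow from the mean value theorem and \eqref{eq:consistent}. For \eqref{eq:scheme}, the bound $\tau K\le\pi\nu$ gives $\tau\|\A(\widetilde Y)-\A(Y)\|\le C\|W\|_\infty$ in operator norm. By a Neumann series, $R_Y=(I+\tau\A(Y))^{-1}$ exists, with
\[
 \|R_Y-G_h\|\le C\eta,\qquad\|R_{\widetilde Y}-R_Y\|\le C\|W\|_\infty .
\]
Since $\A(Y)\bar u=0$, we have $\Psi(Y,g)=\bar u+R_Y(Y-\bar u+g)$. The difference of the two stages is thus
\[
 R_{\widetilde Y}(W+w)+(R_{\widetilde Y}-R_Y)(Y-\bar u+g),
\]
which gives the first claim. The second follows from $\Psi(u_*,0)-u_*=-\tau R_{u_*}\A(u_*)u_*$.
\end{proof}

\subsection{An invariant set of mesh-independent dimension}
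For $X\in\M_r$, let $P_j$ and $Q_j$ be the orthogonal projections onto the left and right singular subspaces of $X_{(j)}$. We regard them as operators on $L^2(\T^d;\R^N)$ and write $P_j^\perp=I-P_j$.

\begin{lemma}[Linearized truncation]\label{lem:tangent}
Every $X\in\M_r$ has an $L^2$ neighborhood on which $\Tr_r$ is smooth, has bounded derivatives of each order, and takes values in $\M_r$. Moreover,
\begin{equation}\label{eq:tangent}
 D\Tr_r(X)=P_1\cdots P_d+\sum_jP_j^\perp Q_j .
\end{equation}
\end{lemma}
\begin{proof}
For $Z$ near $X$ we have $\Tr_r^{(j)}Z=P_j(Z)Z$. Here $P_j(Z)$ is the Riesz projection of $Z_{(j)}Z_{(j)}^*$ for a fixed contour around the positive eigenvalues of $X_{(j)}X_{(j)}^*$. The contour integral gives smoothness and the bounds on derivatives. The ranks remain equal to $r$ by continuity of the singular values.

Identify functions with their $j$th unfoldings, and let $\dot P$ be the derivative of $P_j(\cdot)$ at $X$ in the direction $W$. Differentiating $P_j(Z)^2=P_j(Z)$ and $P_j(Z)ZZ^*=ZZ^*P_j(Z)$ gives
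\[
 P_j\dot PP_j=0,\qquad P_j^\perp\dot PXX^*=P_j^\perp WX^* .
\]
Hence $\dot PX=P_j^\perp WX^+X$, that is, $D\Tr_r^{(j)}(X)=P_j+P_j^\perp Q_j$. Multiplying these derivatives and using $P_iQ_j=Q_jP_i=Q_j$ for $i\ne j$ gives \eqref{eq:tangent}.
\end{proof}

The operator \eqref{eq:tangent} is the orthogonal projection onto the tangent space of $\M_r$; see \cite{KL10}. We write $P=D\Tr_r(u_*)$.

By \eqref{eq:z} and \eqref{eq:symbol}, we can fix an integer $L\ge1$ such that $\omega=2\pi/(2L+1)$ satisfies
\begin{equation}\label{eq:growth}
 |z^*G(\omega,0,\dots,0)z|=1+\nu\omega\im z^*A_1(\bar u)z+O(\omega^2)>1 .
\end{equation}
Numerical dissipation enters only the $O(\omega^2)$ term, so it cannot prevent this growth.

We use the meshes with $2K+1=(2L+1)\kappa$, where $\kappa\ge r$ is odd. Let $\Gamma$ be the group of translations by vectors in $(2\pi/\kappa)\mathbb Z^d$ whose entries sum to zero. These translations preserve the grid and the phase $\theta$. A function is $\Gamma$-invariant exactly when its frequencies satisfy $k_1\equiv\dots\equiv k_d\pmod\kappa$. Let $\X\subset V_K$ be the space of real functions whose frequencies have the form
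\begin{equation}\label{eq:frequencies}
 k=(\ell,\dots,\ell)+\kappa\alpha,\qquad|\ell|\le q,\quad\alpha\in\{-L,\dots,L\}^d .
\end{equation}
There are $r(2L+1)^d$ such frequencies for every $\kappa$. Therefore
\begin{equation}\label{eq:equivalent}
 \|W\|_\infty\le C\|W\|\qquad(W\in\X),
\end{equation}
with $C$ independent of the mesh.

\begin{lemma}[Invariance]\label{lem:invariant}
There is an $L^2$ neighborhood of $u_*$, independent of $\kappa$, such that $\Tr_rZ\in\X$ for every $\Gamma$-invariant $Z\in V_K$ in it.
\end{lemma}
\begin{proof}
Translating $Z$ by $2\pi/\kappa$ in $x_j$ has the same effect as translating it in another variable. Hence $Z_{(j)}Z_{(j)}^*$ commutes with this translation, and so does $P_j(Z)$. It follows that $\Tr_r^{(j)}Z$ is $\Gamma$-invariant, and that $P_j(Z)$ is block diagonal with respect to the residue classes of $k_j$ modulo $\kappa$.

The projection $P_j(u_*)$ vanishes on all classes other than $-q,\dots,q$. Near $u_*$ we have $\|P_j(Z)-P_j(u_*)\|<1$ in operator norm. The blocks of $P_j(Z)$ on those other classes are thus projections of norm less than one, so they vanish. Within $V_K$, the remaining invariant frequencies are exactly \eqref{eq:frequencies}. Apply this argument to each factor of $\Tr_r$.
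\end{proof}

By \eqref{eq:base} and \eqref{eq:tangent}, $P$ acts on $\X$ as a Fourier multiplier. At the frequency \eqref{eq:frequencies} its symbol is
\begin{equation}\label{eq:Psymbol}
 I\ \text{ if }\alpha=0,\qquad
 z_\ell z_\ell^*\ \text{ if $\alpha$ has exactly one nonzero entry},\qquad
 0\ \text{ otherwise}.
\end{equation}
Let $G_0$ be the multiplier on $\X$ with symbol $G(\omega\alpha)$. Since $hk=\omega\alpha+O(h)$, it differs from $G_h$ by $O(h)$. Put $H_0=G_0$ for \eqref{eq:scheme} and $H_0=I$ for \eqref{eq:fd}, and define
\[
 M=PG_0P .
\]
At each frequency the symbol of $M$ is a scalar multiple of the projection \eqref{eq:Psymbol}. So $M$ is normal, and its singular values do not depend on $\eps$ or $\kappa$. Let $\lambda>\lambda'$ be the two largest distinct ones. By \eqref{eq:growth}, $\lambda>1$, and the frequencies with $\alpha=0$ show that $\lambda'\ge1$. Let $\Pi$ be the orthogonal projection onto $\ker(M^*M-\lambda^2)$. It commutes with $M$, and its range lies in that of $P$. Fix $\delta\in(0,1/2]$ with
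\begin{equation}\label{eq:gap}
 \lambda'+2\delta<\lambda-2\delta .
\end{equation}

\begin{lemma}[Difference of two SAT steps]\label{lem:difference}
One can choose $\eps$ and $c_0>0$ so that the following holds for all large $\kappa$. Let $Y,\widetilde Y\in\X\cap\M_r$ be within distance $c_0$ of $u_*$, and put $W=\widetilde Y-Y$. Let $g,\widetilde g\in V_K$ be $\Gamma$-invariant, with norms at most $h^{1/2}$ and $w=\widetilde g-g\in\X$. Then $Y_+=\Tr_r\Psi(Y,g)$ and $\widetilde Y_+=\Tr_r\Psi(\widetilde Y,\widetilde g)$ lie in $\X\cap\M_r$, and
\begin{equation}\label{eq:difference}
 \|\widetilde Y_+-Y_+-MW-PH_0w\|\le\delta\,(\|W\|+\|w\|).
\end{equation}
\end{lemma}
\begin{proof}
Constants in this proof do not depend on $\eps$, $c_0$, or $\kappa$. Let $Z,\widetilde Z$ be the two stages. By \eqref{eq:equivalent}, Lemma~\ref{lem:step} applies with $\eta=C(\eps+c_0+h^{1/2})$ and gives
\[
 \|\widetilde Z-Z-G_0W-H_0w\|\le C\eta\,(\|W\|+\|w\|).
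\]
Comparison with $\Psi(u_*,0)$ shows that $Y,\widetilde Y,Z,\widetilde Z$ all lie in a ball of radius $C(c_0+h^{1/2})$ about $u_*$. The stages are $\Gamma$-invariant because $\Psi$ commutes with grid translations. If the ball is small, Lemmas~\ref{lem:tangent} and~\ref{lem:invariant} place their truncations in $\X\cap\M_r$.

Let $\delta_1$ be the supremum of $\|D\Tr_r-P\|$ on the ball. Since $\Tr_r$ fixes $Y$ and $\widetilde Y$, the mean value theorem gives
\[
 \|\widetilde Y_+-Y_+-P(\widetilde Z-Z)\|\le\delta_1\|\widetilde Z-Z\|,\qquad\|W-PW\|\le\delta_1\|W\| .
\]
The left side of \eqref{eq:difference} is thus at most $C(\eps+c_0+h^{1/2}+\delta_1)(\|W\|+\|w\|)$. Choose $\eps$ first. For this $\eps$, we have $\delta_1\to0$ as $c_0,h\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unstable}}
\emph{Separation of two trajectories.}
We use the classical invariant-cone argument. Say that $W$ is \emph{in the cone} if $\|(I-\Pi)W\|\le\|\Pi W\|$. Then $\|W\|\le2\|\Pi W\|$. If also $\|W_+-MW\|\le\delta\|W\|$, we obtain
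\[
 \|\Pi W_+\|\ge(\lambda-2\delta)\|\Pi W\|,\qquad
 \|(I-\Pi)W_+\|\le(\lambda'+2\delta)\|\Pi W\| .
\]
By \eqref{eq:gap}, $W_+$ is in the cone, and $\lambda-2\delta>1$.

Fix $w_K$ in the range of $\Pi$ with $\|w_K\|=e^{-\sqrt K}$. Consider two trajectories in $\X\cap\M_r$ whose difference $W$, at step $0$ or $1$, is in the cone with $\|\Pi W\|\ge\|w_K\|/2$. Suppose that from then on both use the same $g$, admissible in Lemma~\ref{lem:difference}. Their difference grows geometrically while both remain within distance $c_0$ of $u_*$. Hence one of them satisfies
\begin{equation}\label{eq:exit}
 \|Y^n-u_*\|>c_0\qquad\text{for some }n\le n_K:=\lceil C\sqrt K\rceil .
\end{equation}
Note that $n_K\tau=O(K^{-1/2})$.

\emph{Part (a).}
Take $g=0$ and the initial values $u_*$ and $\Tr_r(u_*+w_K)$. They lie in $\X\cap\M_r$ and differ by $w_K+O(\|w_K\|^2)$, so \eqref{eq:exit} holds for one of them. The local smooth solution exists by \cite{Kato,Majda} and satisfies $\|u(t)-u_*\|\le Ct$. This proves (a).

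\emph{Part (b).}
Let $f_*=\sum_jA_j(u_*)\partial_ju_*$. It depends only on $\theta$, so the corresponding discrete source $g_*$ is $\Gamma$-invariant, and $\|g_*\|=O(h)$. For $\sigma\in\{0,1\}$, start from $u_*$, use $g_*+\sigma w_K$ in the first step, and use $g_*$ afterwards. The vector $PH_0w_K$ equals $Mw_K$ or $w_K$. It lies in the range of $\Pi$ and has norm at least $\|w_K\|$. By \eqref{eq:difference} and $\delta\le1/2$, the difference at step $1$ is in the cone and has the required size. Thus \eqref{eq:exit} holds for some choice $\sigma=\sigma_K$.

It remains to realize these discrete sources by a single smooth problem. Select large admissible cutoffs $K_1<K_2<\cdots$, with time steps $\tau_i$, such that
\begin{equation}\label{eq:lacunary}
 n_{K_i}\ge2,\qquad n_{K_1}\tau_1<T,\qquad n_{K_{i+1}}\tau_{i+1}<\tau_i/2 .
\end{equation}
Choose $\beta\in C_c^\infty(1/2,3/2)$ with $\beta(1)=0$ and $\beta'(1)=1$, and define
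\[
 u(t)=\Tr_r\Bigl(u_*+\sum_i\sigma_{K_i}\beta(t/\tau_i)w_{K_i}\Bigr),\qquad
 f=\partial_tu+\sum_jA_j(u)\partial_ju .
\]
The terms of the sum have disjoint supports in time, and $u(t)\in\M_r$ by Lemma~\ref{lem:tangent}. On the $i$th support, $u-u_*\in V_{K_i}$ and $t$ is comparable to $1/K_i$. By the same lemma, each space-time derivative of $u-u_*$ is bounded there by a power of $K_i$ times $e^{-\sqrt{K_i}}$. All these derivatives therefore vanish faster than any power of $t$ as $t\to0$. So $u$ is smooth on $[0,T]\times\T^d$, it has values in $\OO$ if $K_1$ is large, and $f$ is smooth.

On the mesh $K_i$ we have $u(t_n)=u_*$ for $0\le n\le n_{K_i}$. Since $Pw_{K_i}=w_{K_i}$,
\[
 \tau_if(t_1)=\tau_if_*+\sigma_{K_i}w_{K_i},\qquad f(t_n)=f_*\quad(2\le n\le n_{K_i}).
\]
The iterates are therefore those for which \eqref{eq:exit} holds. This proves (b), and with it Theorem~\ref{thm:main}.\qed

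\subsection{Dynamical low-rank approximation}
The instability is still present in continuous time. By Lemma~\ref{lem:tangent}, the DLR equation on $V_K\cap\M_r$ with the source $f_*$ is
\begin{equation}\label{eq:dlr}
 Y'=D\Tr_r(Y)F(Y),\qquad F(Y)=\PP_Kf_*-\A(Y)Y .
\end{equation}
The state $u_*$ is a steady solution of both \eqref{eq:pde} and \eqref{eq:dlr}.

\begin{proposition}\label{prop:dlr}
Let \eqref{eq:pde} be symmetrizable but not symmetric, and let $r\ge3$ be odd. Define $u_*$ by \eqref{eq:base} with $\eps$ sufficiently small. There is $c_0>0$ such that, for infinitely many $K$, some solution of \eqref{eq:dlr} with $\|Y(0)-u_*\|\le2e^{-\sqrt K}$ reaches $\|Y(t)-u_*\|=c_0$ at a time $t=O(K^{-1/2})$.
\end{proposition}
\begin{proof}
Take $L=1$. For $Y\in\X$ near $u_*$, the function $F(Y)$ is $\Gamma$-invariant. Differentiating $\Tr_r(Y+sF(Y))\in\X$ at $s=0$ shows that the flow preserves $\X$ there. Let $B_0$ be the multiplier on $\X$ with symbol $-\ii\sum_j\alpha_jA_j(\bar u)$. By \eqref{eq:Psymbol}, $B=PB_0P$ is normal. Let $b>b'$ be the two largest distinct eigenvalues of its symmetric part, and let $\Pi$ now project onto the eigenspace of $b$. By \eqref{eq:z}, $b>b'\ge0$. Fix $\delta>0$ with $b'+2\delta<b-2\delta$.

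With $W=Y-u_*$ we have $F(Y)=-\A(Y)W-(\A(Y)-\A(u_*))u_*$. For $\|W\|\le c_0$, \eqref{eq:equivalent} gives
\[
 \|F(Y)-\kappa B_0W\|\le C\kappa(\eps+c_0+\kappa^{-1})\|W\| .
\]
Choosing $\eps$, $c_0$, and $\kappa$ in this order, as in Lemma~\ref{lem:difference}, we obtain $\|W'-\kappa BW\|\le\delta\kappa\|W\|$. In the cone, $\|\Pi W\|$ therefore grows at a relative rate of at least $\kappa(b-2\delta)$. On its boundary, $\|(I-\Pi)W\|$ grows at a relative rate of at most $\kappa(b'+2\delta)$. So the cone is invariant until $\|W\|=c_0$. The claim follows by starting from $\Tr_r(u_*+w)$, with $w$ in the range of $\Pi$ and $\|w\|=e^{-\sqrt K}$.
\end{proof}

\section{Larger ranks need not restore convergence}\label{sec:largerank}
In Theorem~\ref{thm:unstable} the working rank equals the rank of the solution. We now let it grow with the mesh, in the componentwise format. For a symmetric system and $\tau=\nu h$, Theorem~\ref{thm:symmetric}(a) gives first-order convergence as soon as $r\ge K^\delta$ for some $\delta>0$. Without symmetry, almost full rank can fail.

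\begin{theorem}[Blow-up at growing ranks]\label{thm:largerank}
Let $d=2$, and let \eqref{eq:pde} be symmetrizable with constant coefficients. Suppose some $2\times2$ principal submatrix of $A_1$ has nonreal eigenvalues. Fix $\nu>0$, and let $r_K=o(K/\log K)$ be positive multiples of four. For every $T>0$ there are a smooth source $f(t,x)$ and a smooth solution with $u(0)=0$ such that \eqref{eq:scheme}, with $\tau=\nu h$ and the truncation $\mathcal C_{r_K}$, satisfies
\[
 \limsup_{K\to\infty}\ \max_{t_n\le T}\|Y^n\|=\infty .
\]
\end{theorem}
\begin{proof}
Let $a,b$ be the indices of the submatrix. Its eigenvalue with positive imaginary part is simple. Both entries of the eigenvector are nonzero, since the diagonal is real. By \eqref{eq:symbol}, for small $\omega>0$ and $\xi=(\omega,0)$, the corresponding submatrix of $G(\xi)$ has a simple eigenvalue $\lambda(\xi)$ with $|\lambda(\xi)|>1$, and a nearby unit eigenvector. Extend that vector by zeros to $z(\xi)\in\C^N$. Then
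\[
 G(\xi)z(\xi)=\lambda(\xi)z(\xi)+y(\xi),
\]
where $y_a=y_b=0$ and $|y|=O(\omega)$. Fix a small $\omega$. There is a ball $\mathcal U$ about $(\omega,0)$ on which $\lambda,z,y$ are Lipschitz, $|\lambda|\ge\lambda_0>1$, and
\begin{equation}\label{eq:dominance}
 2|y(\xi)|<\min\{|z_a(\xi')|,|z_b(\xi')|\}\qquad(\xi,\xi'\in\mathcal U).
\end{equation}

For $1\le l\le r_K/4$, put $k^l=(\lfloor\omega/h\rfloor+l,\,l)$. For large $K$ we have $hk^l\in\mathcal U$; let $\lambda_l,z^l,y^l$ be the values at this point. Set $n_K=\lceil(K\log K/r_K)^{1/2}\rceil$, so that
\[
 n_K/\log K\to\infty,\qquad n_Kr_K/K\to0 .
\]
Since $|\lambda_l-\lambda_{l'}|\le Cr_K/K$, we have $|\lambda_l/\lambda_{l'}|^n\le2$ for $n\le n_K$ and large $K$. Define
\begin{equation}\label{eq:orbit}
 Y^n=\lambda_0^{-n_K/2}\sum_l\re\bigl(\lambda_l^{n-1}z^le^{\ii k^l\cdot x}\bigr),\qquad1\le n\le n_K .
\end{equation}

We claim that this is a trajectory of the scheme without source. A step replaces $z^l$ by $\lambda_lz^l+y^l$. The scalar wave $\re(ce^{\ii k^l\cdot x})$ has the singular value $|c|/2$ twice, and waves with different $l$ have orthogonal factors in both variables. The components $a,b$ of the stage thus have exactly $r_K$ nonzero singular values in total. By \eqref{eq:dominance}, each of them exceeds every singular value of the other components. The truncation removes exactly the terms $y^l$, which proves the claim. In particular, $\|Y^{n_K}\|\ge\lambda_0^{n_K/2-1}/\sqrt2\to\infty$.

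Put $w_K=(I+\tau\A)Y^1$. Its norm decays faster than any power of $K$. Since $n_K\tau\to0$, we can choose cutoffs as in \eqref{eq:lacunary}. As before, $u(t)=\sum_i\beta(t/\tau_i)w_{K_i}$ is smooth; let $f$ be the source for which it solves \eqref{eq:pde}. On the mesh $K_i$ we have $Y^0=0$, $\tau_if(t_1)=w_{K_i}$, and $f(t_n)=0$ for $2\le n\le n_{K_i}$. The iterates are therefore \eqref{eq:orbit}.
\end{proof}

\section{Isometric embedding makes every symmetrizer one-sided}\label{sec:nash}
A constant symmetrizer is removed by passing to the unknown $S^{1/2}u$. A state-dependent symmetrizer is a Riemannian metric on $\OO$, and a change of coordinates can turn it into the identity only if it is flat. With additional unknowns this restriction disappears. We use Nash's theorem \cite{Nash}: every compact $C^\infty$ Riemannian manifold of dimension $N$ has a $C^\infty$ isometric embedding into $\R^{N(3N+11)/2}$.

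\begin{theorem}[Robust error bound for symmetrizable systems]\label{thm:nash}
Let \eqref{eq:pde} be symmetrizable, and let $\OO'$ be open with compact closure in $\OO$. There are an open set $\widetilde\OO\subset\R^{N(3N+11)/2}$, smooth maps $\iota:\OO'\to\widetilde\OO$ and $\pi:\widetilde\OO\to\OO'$ with $\pi\circ\iota=\mathrm{id}$, and a symmetric system on $\widetilde\OO$, with the following properties. For every smooth solution $u$ with values in $\OO'$, the function $\iota(u)$ solves the new system. For every integer $m>d/2+1$, the iterates \eqref{eq:scheme} for the new system satisfy
\begin{equation}\label{eq:nasherror}
 \max_{t_n\le T}\|\pi(Y^n)-u(t_n)\|\le C\bigl(\tau+K^{-m}+\tau^{-1}r^{-m}\bigr)
\end{equation}
whenever the expression in parentheses is sufficiently small. The constant and the smallness threshold do not depend on $\tau$, $K$, or $r$.
\end{theorem}
\begin{proof}
Place the closure of $\OO'$ inside a large cube and identify opposite faces. A cutoff function gives a smooth metric on this torus that equals $S$ on $\OO'$. Let $\iota$ be an isometric embedding of the torus. On a tubular neighborhood of the image, let $\pi$ be the nearest-point projection followed by $\iota^{-1}$. Put $\widetilde\OO=\pi^{-1}(\OO')$.

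The Jacobian $J=D\iota$ satisfies $J^\top J=S$ on $\OO'$. For $w\in\widetilde\OO$, define
\[
 \widetilde A_j(w)=\bigl(JA_jS^{-1}J^\top\bigr)(\pi(w)),\qquad
 \widetilde f(t,x,w)=J(\pi(w))f(t,x,\pi(w)).
\]
The matrix $A_jS^{-1}=S^{-1}(SA_j)S^{-1}$ is symmetric, and hence so is $\widetilde A_j$. Moreover, $\widetilde A_j(\iota(u))J(u)=J(u)A_j(u)$. Multiplying \eqref{eq:pde} by $J(u)$ shows that $w=\iota(u)$ satisfies
\[
 \partial_tw+\sum_j\widetilde A_j(w)\partial_jw=\widetilde f(t,x,w).
\]
Apply Theorem~\ref{thm:symmetric}(a). The iterates take values in a compact subset of $\widetilde\OO$, on which $\pi$ is Lipschitz. This gives \eqref{eq:nasherror}.
\end{proof}

The iterates need not lie on the embedded manifold, and no projection onto it is made during the computation. The embedding is not explicit in general. For an ideal gas, however, there is a simple substitute.

\section{The compressible Euler equations}\label{sec:euler}
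Let $\rho>0$ be the density, $v$ the velocity, $e>0$ the specific internal energy, and $p=(\gamma-1)\rho e$ the pressure, with $\gamma>1$. With $D_t=\partial_t+v\cdot\nabla$, the Euler equations read
\begin{equation}\label{eq:euler}
 D_t\rho+\rho\dv v=0,\qquad D_tv+\rho^{-1}\nabla p=0,\qquad D_te+(\gamma-1)e\dv v=0 .
\end{equation}
They are symmetrizable \cite{Majda}. The usual unknowns are the primitive variables $(\rho,v,p)$ and the conservative variables $(\rho,\rho v,E)$, where $E=\rho e+\rho|v|^2/2$.

\subsection{The usual variables are unstable in every constant inner product}
Computing the SVD with a constant positive definite weight on the components is the same as making a linear change of unknowns. Rescaling, and symmetrizing at a reference state, are special cases.

\begin{corollary}\label{cor:euler}
Write \eqref{eq:euler} in any invertible linear transformation of the primitive or the conservative variables. On every nonempty open set of states, the resulting system is not symmetric. The conclusions of Theorem~\ref{thm:unstable} and Proposition~\ref{prop:dlr} therefore hold for it.
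\end{corollary}
\begin{proof}
If a fixed similarity makes $A_1$ symmetric on an open set, it also makes the partial derivatives of $A_1$ symmetric. These derivatives are then diagonalizable. In primitive variables, $\partial A_1/\partial p$ has the single nonzero entry $\gamma$, in row $p$ and column $v_1$. In conservative variables, the derivative of the first flux with respect to $E$ is $(0,\gamma-1,0,\dots,0,\gamma v_1)$. Its Jacobian is $\partial A_1/\partial E$. Only the last row of this matrix is nonzero, and its diagonal entry vanishes. In both cases the derivative is nonzero and nilpotent, so it is not diagonalizable.
\end{proof}

Theorem~\ref{thm:largerank} applies as well. Linearize the two-dimensional equations in conservative variables about a constant state with velocity $(v_1,0)$. The principal submatrix of $A_1$ for $(\rho,\rho v_1)$ is
\[
 \begin{pmatrix}0&1\\-\frac12(3-\gamma)v_1^2&(3-\gamma)v_1\end{pmatrix}.
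\]
Its discriminant is $(3-\gamma)(1-\gamma)v_1^2$, which is negative whenever $1<\gamma<3$ and $v_1\ne0$.

\subsection{A quadratic symmetric formulation}
For isentropic flow, a multiple of the sound speed symmetrizes the equations \cite{MUK86}. The following complex unknown does the same when the entropy varies. We have not found this form in the literature.

\begin{theorem}[Stable variables for an ideal gas]\label{thm:euler}
Put $a=\sqrt{\gamma-1}$ and
\[
 \zeta=2\sqrt e\,\exp\Bigl(\frac{\ii a}2\log\rho\Bigr),\qquad\mu=\frac a2(a+\ii).
\]
Every smooth solution of \eqref{eq:euler} with $\rho,e>0$ satisfies
\begin{equation}\label{eq:zeta}
 D_t\zeta+\mu\zeta\dv v=0,\qquad D_tv+\re\bigl(\overline{\mu\zeta}\,\nabla\zeta\bigr)=0 .
\end{equation}
This system is symmetric in the $d+2$ real unknowns $(\re\zeta,\im\zeta,v)$, and its coefficient matrices are linear in them. Hence Theorem~\ref{thm:symmetric}(a) applies to it. If $\max\rho/\min\rho<\exp(4\pi/a)$ on $[0,T]\times\T^d$, then $(\rho,v,e)$ is recovered pointwise from the iterates with the error bound \eqref{eq:nasherror}, under the same smallness condition.
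\end{theorem}
\begin{proof}
For any first-order derivative $\partial$,
\[
 \frac{\partial\zeta}\zeta=\frac12\,\partial\log e+\frac{\ii a}2\,\partial\log\rho .
\]
Since $D_t\log e=-a^2\dv v$ and $D_t\log\rho=-\dv v$, the first equation follows. Since $|\zeta|^2=4e$,
\[
 \re\bigl(\overline{\mu\zeta}\,\nabla\zeta\bigr)
 =ae\re\bigl[(a-\ii)(\nabla\log e+\ii a\nabla\log\rho)\bigr]
 =a^2e\,\nabla\log(\rho e)=\frac{\nabla p}\rho .
\]
This gives the second equation. Regard $\mu\zeta$ as a vector $b\in\R^2$, and let $e_j$ be the $j$th coordinate vector of $\R^d$. The coefficient matrices of \eqref{eq:zeta} are
\[
 v_jI+\begin{pmatrix}0&b\,e_j^\top\\e_jb^\top&0\end{pmatrix},
\]
which are symmetric and linear in the unknowns.

Under the condition on the density, the phase $(a/2)\log\rho$ stays in an open interval of length less than $2\pi$. On the corresponding sector, $e=|\zeta|^2/4$ and $\rho=\exp(2a^{-1}\arg\zeta)$ are smooth functions of $\zeta$. Apply Theorem~\ref{thm:symmetric}(a) with $\OO$ equal to the product of this sector and $\R^d$.
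\end{proof}

For $\gamma=1.4$ the permitted density ratio exceeds $10^8$. The form \eqref{eq:zeta} also suits low-rank arithmetic. If the unfoldings of $Y$ and $Z$ have ranks at most $r$ and $r'$, then those of $\A(Y)Z$ have ranks at most $2rr'$, and no pointwise division or root is needed to apply the operator.

\section{Conclusions}\label{sec:conclusion}
For symmetrizable hyperbolic systems with shared Tucker bases, the fixed-rank scheme \eqref{eq:scheme} converges to all smooth solutions of the working rank exactly when the inner product of the SVD is a symmetrizer. In that case a one-sided Sobolev energy is propagated and the error bounds are mesh robust. Otherwise truncation creates growth at a rate proportional to the inverse mesh width, which neither implicit time stepping nor the dissipation of a consistent smooth difference scheme removes.

The choice of unknowns is therefore part of the stability of a low-rank method. Suitable unknowns exist for every symmetrizable system on a relatively compact region of states. For an ideal gas they are explicit and no more numerous than the usual ones.

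The results have definite limits. They concern smooth periodic solutions, and the formulation \eqref{eq:zeta} is not conservative, so it is not intended for shocks. The divergence theorems concern prescribed ranks and do not say that truncation to a small tolerance diverges. For shared bases, we have not determined how much spare rank, if any, restores convergence for a nonsymmetric system.

\end{document}
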